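\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}
\title{Optimality Conditions of Every Order for Multiobjective Optimal Control Problems with Endpoint and Regular Mixed Constraints:\\ One Multiplier between Finitely Many Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study locally weak Pareto solutions of control problems with $k$ objectives, $q_*$ active endpoint inequalities and mixed pointwise constraints. In the second-order KKT theorem of Adly and Kien, the multiplier depends on the critical direction. Suppose that the data are $C^1$ and that the control gradients of the almost active mixed constraints are uniformly independent. We prove that there are one multiplier and at most $k+q_*-1$ times, called nodes, such that this multiplier satisfies the necessary condition associated with every variation, of any order, on an interval free of nodes. For $C^2$ data, its second variation is nonnegative on all critical directions that split at the nodes into critical directions, one-sided directions included. The multiplier is normal under either constraint qualification of Adly and Kien, and $k-1$ nodes suffice under their controllability assumption. Both node counts are optimal. Without a rank condition, but under a Slater-type condition, the weights of the objectives in the second-order condition can still be fixed between $k-1$ nodes.
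\end{abstract}

\section{Introduction}

This paper concerns the following problem, denoted by (P):
\begin{align}
&\text{minimize } J(x,u)=\ell(x(1))+\int_0^1L(t,x(t),u(t))\,dt\in\R^k\quad\text{subject to}\notag\\
&x(t)=x_0+\int_0^t\varphi(s,x(s),u(s))\,ds,\quad t\in[0,1],\label{P2}\\
&h(x(1))\le0,\label{P3}\\
&g(t,x(t),u(t))\le0\quad\text{for a.e. }t\in[0,1].\label{P4}
\end{align}
Here $x\in C([0,1],\R^n)$ and $u\in L^\infty([0,1],\R^m)$. The maps $h$ and $g$ take values in $\R^q$ and $\R^r$, and inequalities between vectors are componentwise.

Adly and Kien \cite[Theorem 3.1]{AK} proved second-order KKT conditions for locally weak Pareto solutions of (P). They assume that $h'$ is invertible, that $g_u$ has uniformly full row rank, and that a controllability or a Slater-type condition holds. Their conclusion is that \emph{for each} critical direction \emph{there is} a normal multiplier whose second variation is nonnegative in that direction. The same order of quantifiers appears in the scalar theory of Milyutin and Osmolovskii \cite{MO,Osm} and of Bonnans, Dupuis and Pfeiffer \cite{BDP}. With several objectives it means that even the weights of the objectives change with the direction tested.

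The quantifiers cannot be exchanged in general, even in finite dimensions \cite{Ani}. Positive results require further assumptions, such as the rank conditions of \cite{AHRS,Hae}. The known substitutes closest to our work are of two kinds.

The first kind consists of the index theorems of Agrachev and Sarychev \cite{AS} and Arutyunov \cite{Aru}; see \cite{ArK} for mixed constraints. They give a multiplier whose second variation has bounded negative index on a \emph{linear subspace} of critical directions. J\'o\'zwikowski \cite[Section 3.1]{Joz} deduces from such a bound that a sub-Riemannian minimizer can be divided into finitely many arcs of index zero. These results concern quadratic forms on subspaces. They do not control the one-sided critical directions that arise when a mixed constraint is active with zero multiplier.

The second kind is Krener's high-order maximum principle \cite{Kre}. It provides one multiplier for variations of every order, but the variations must concentrate at a point in time.

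Our aim is to obtain one multiplier for variations that may be one-sided, of any order, and spread over intervals of fixed length. The difficulty is that variations on overlapping intervals cannot be added, so their effects do not form a convex cone and a separation argument is not enough. We combine separation with a Helly-type theorem for convex sets labelled by intervals.

The contributions are the following. Let $q_*$ be the number of active endpoint constraints.
\begin{enumerate}
\item Suppose that the data are $C^1$ and that the almost active mixed constraints have uniformly independent control gradients. Then one multiplier serves all variations, in the sense of Definition \ref{def-var}, whose intervals avoid a fixed set of at most $k+q_*-1$ nodes. Under controllability, $k-1$ nodes suffice (Theorem \ref{main}).
\item If the data are also $C^2$, we recover \cite[Theorem 3.1]{AK} and add a conclusion. One multiplier has nonnegative second variation on all critical directions that split at the nodes into critical directions (Theorem \ref{second}). Strict complementarity is not assumed.
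\item Without a rank condition, the multipliers may form an infinite-dimensional set. The weight vector can still be fixed between $k-1$ nodes. This holds for feasible variations without any smoothness, and for the second-order condition with $C^2$ data and a Slater-type condition (Theorem \ref{norank}).
\item None of these node counts can be lowered (Example \ref{sharp}).
\end{enumerate}

Section 2 proves the intersection theorem. Section 3 contains the optimality conditions and the examples. Section 4 applies them to the energy management model of \cite{AK}.

\section{An intersection theorem}

Let $M\subset\R^d$ be nonempty, compact and convex, where $d\ge0$. Let $\mathcal F$ be a possibly infinite family of pairs $(\Delta,K)$ with the following properties.
\begin{enumerate}
\item[$(A1)$] Each $\Delta$ is a nonempty compact interval in $[0,1]$, and each $K$ is a closed convex subset of $M$.
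\item[$(A2)$] If finitely many pairs have pairwise disjoint intervals, their sets $K$ have a common point.
\end{enumerate}
A pair $(\Delta,K)$ is \emph{violated} at $\mu\in M$ if $\mu\notin K$. Put $s_0=-1$ and $s_{d+1}=2$. We call $(s_1,\dots,s_d)$ \emph{admissible} at $\mu$ if each open interval $(s_c,s_{c+1})$, $0\le c\le d$, contains the interval of a pair violated at $\mu$.

\begin{lemma}\label{select}
Assume $(A1)$ and $d\ge1$. If an admissible tuple exists at every $\mu\in M$, then it can be chosen to depend continuously on $\mu$.
\end{lemma}

\begin{proof}
By $(A1)$, the set of $(\mu,s)$ with $s$ admissible at $\mu$ is open in $M\times\R^d$. Suppose that continuous functions $s_1,\dots,s_{c-1}$ have been chosen whose values begin an admissible tuple at every $\mu$. Let $S(\mu)\ne\emptyset$ be the set of $t$ such that $(s_1(\mu),\dots,s_{c-1}(\mu),t)$ begins an admissible tuple at $\mu$. For each $t$, the set $\{\mu:t\in S(\mu)\}$ is open.

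The set $S(\mu)$ is an interval. Indeed, let $t<t'<t''$ with $t,t''\in S(\mu)$. Take an admissible continuation through $t''$ and replace $t''$ by $t'$. The interval to the left of $t'$ contains $(s_{c-1}(\mu),t)$, and the interval to its right has grown. Hence $t'\in S(\mu)$.

Cover $M$ by finitely many sets $\{\mu:t_j\in S(\mu)\}$ and take a subordinate partition of unity $(\beta_j)$. Then $s_c=\sum_j\beta_jt_j$ is continuous and $s_c(\mu)\in S(\mu)$. The lemma follows by induction on $c$.
\end{proof}

\begin{theorem}\label{helly}
Under $(A1)$ and $(A2)$ there are $\mu\in M$ and a set $T\subset[0,1]$ of at most $d$ points such that $\mu\in K$ for every $(\Delta,K)\in\mathcal F$ with $\Delta\cap T=\emptyset$.
\end{theorem}

\begin{proof}
Every $K$ is nonempty by $(A2)$, which settles the case $d=0$. Let $d\ge1$.

\emph{Step 1. At some $\mu$, no $d+1$ violated pairs have pairwise disjoint intervals.}
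Suppose otherwise. Then admissible tuples exist everywhere, and Lemma \ref{select} gives continuous functions $s_1,\dots,s_d$. Each point of $M$ has a relatively open neighborhood $O$ and pairs $(\Delta^O_c,K^O_c)\in\mathcal F$ such that
\begin{equation}\label{cover}
\Delta^O_c\subset(s_c(\mu),s_{c+1}(\mu)),\qquad\mu\notin K_c^O\qquad(\mu\in O,\ 0\le c\le d).
\end{equation}

Triangulate a $d$-simplex containing $M$ and pass to the barycentric subdivision. For each vertex $j$ of the subdivision, let $c(j)\in\{0,\dots,d\}$ be the dimension of the face whose barycenter it is. Distinct vertices of one simplex have distinct values $c(j)$. Let $\alpha_j$ be the piecewise affine barycentric coordinate function of $j$.

If the triangulation is fine enough, Lebesgue's covering lemma places each nonempty set $\{\mu\in M:\alpha_j(\mu)>0\}$ in one of the neighborhoods $O$. Choose such an $O$ and put $(\Delta_j,K_j)=(\Delta^O_{c(j)},K^O_{c(j)})$. Discard the other vertices. By \eqref{cover}, at every $\mu\in M$ the pairs with $\alpha_j(\mu)>0$ are violated and have pairwise disjoint intervals.

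Let $\Pi_j$ be the Euclidean projection onto $K_j$. By Brouwer's theorem, the continuous map $\mu\mapsto\sum_j\alpha_j(\mu)\Pi_j\mu$ of $M$ into itself has a fixed point $\mu$. By $(A2)$, the sets $K_j$ with $\alpha_j(\mu)>0$ have a common point $\mu'$. The projection inequality gives
\[
0=\sum_j\alpha_j(\mu)\langle\Pi_j\mu-\mu,\mu'-\mu\rangle\ge\sum_j\alpha_j(\mu)|\Pi_j\mu-\mu|^2>0,
\]
a contradiction.

\emph{Step 2. Choice of $T$.}
Take $\mu$ from Step 1 and consider finitely many pairs violated at $\mu$. Select the smallest right endpoint of their intervals, remove the intervals containing it, and repeat. The intervals whose endpoints are selected are pairwise disjoint, so at most $d$ points are selected. Consequently the closed sets
\[
\{(t_1,\dots,t_d)\in[0,1]^d:\ t_i\in\Delta\text{ for some }i\},
\]
indexed by the pairs violated at $\mu$, have the finite intersection property. The coordinates of a common point form the required set $T$.
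\end{proof}

\begin{remark}
When the intervals are single points, they act as colors, and Theorem \ref{helly} is a known form of Lov\'asz's colorful Helly theorem; see \cite{Bar,KM}. Lemma \ref{select} allows the colors to overlap. Step 2 is Gallai's classical argument for piercing intervals.
\end{remark}

\section{Main results}

We write $\|\cdot\|_0$ for the uniform norm and $\|\cdot\|_p$ for the $L^p$ norm. Fix a feasible pair $\bar z=(\bar x,\bar u)$. As in \cite{AK}, $\psi[t]$ means $\psi(t,\bar x(t),\bar u(t))$. For $z=(x,u)$ we put $\psi'[t]z=\psi_x[t]x(t)+\psi_u[t]u(t)$. Let $I_*=\{i:h_i(\bar x(1))=0\}$ and $q_*=|I_*|$.

\begin{definition}
The pair $\bar z$ is a \emph{locally weak Pareto solution} if, for some $\e_0>0$, no feasible $(x,u)$ with $\|x-\bar x\|_0+\|u-\bar u\|_\infty<\e_0$ has $J_i(x,u)<J_i(\bar z)$ for all $i$.
\end{definition}

The linearized state equation is
\begin{equation}\label{lin}
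\dot x=\varphi_x[t]x+\varphi_u[t]u,\qquad x(0)=0.
\end{equation}
Each theorem will specify which of the following assumptions it uses.
\begin{enumerate}
\item[$(H1)$] The maps $\ell,h$ are $C^1$ near $\bar x(1)$. On a tube $|x-\bar x(t)|<\rho_0$, $|u-\bar u(t)|<\rho_0$, the maps $L,\varphi,g$ are measurable in $t$ and $C^1$ in $(x,u)$. They and their first derivatives are bounded and have a modulus of continuity in $(x,u)$ independent of $t$.
\item[$(H2)$] Assumption $(H1)$ holds with $C^2$ in place of $C^1$, and its bounds and modulus extend to the second derivatives.
\item[$(H3)$] There is $\gamma>0$ such that, with $A(t)=\{j:g_j[t]\ge-\gamma\}$,
\[
\Big|\sum_{j\in A(t)}c_jg_{ju}[t]\Big|\ge\gamma|c|\qquad\text{for a.e. $t$ and all }c\in\R^{A(t)}.
\]
\item[$(H4)$] Some solution $\hat z$ of \eqref{lin} with $\hat u\in L^\infty$ satisfies $h_i(\bar x(1))+h_i'(\bar x(1))\hat x(1)<0$ and $\operatorname{ess\,sup}(g_j[t]+g_j'[t]\hat z)<0$ for all $i,j$.
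\item[$(H5)$] Every vector of $\R^{I_*}$ equals $(h_i'(\bar x(1))x(1))_{i\in I_*}$ for some solution $z$ of \eqref{lin} with $u\in L^2$ and $g_j'[t]z=0$ a.e.\ on $\{g_j[t]=0\}$ for all $j$.
\end{enumerate}

We mark the assumptions of \cite{AK} by the prefix AK. Assumptions AK-$(H1)$ and AK-$(H2)$ give $(H2)$, where AK-$(H1)$ is understood on a tube around $\bar z$, as its use in \cite{AK} requires. Assumption AK-$(H3)$ gives $(H3)$, and AK-$(H4)'$ is $(H4)$. Finally, AK-$(H2)$--$(H5)$ give $(H5)$. Indeed, in their notation the controls $u=Sv-g_u^TR^{-1}g_xx$ satisfy $g'[t]z=0$ and reach every value of $x(1)$, and $h'$ is invertible.

Put $\Ham(t,x,u)=\lambda^TL(t,x,u)-p(t)^T\varphi(t,x,u)$. For $0<\rho<\rho_0$, let $\Lambda_\rho$ be the set of \emph{multipliers} $\mu=(\lambda,l,p,\theta)$ with $\lambda\in\R^k_+$, $l\in\R^q_+$, $\sum\lambda_i+\sum l_i=1$, $p$ absolutely continuous and $\theta\in L^\infty([0,1],\R^r_+)$, such that for a.e.\ $t$:
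\begin{enumerate}
\item[$(i)$] (adjoint equation) $\dot p^T=\Ham_x[t]+\theta^Tg_x[t]$ and $p(1)^T=-\lambda^T\ell'(\bar x(1))-l^Th'(\bar x(1))$;
\item[$(ii)$] (stationarity) $\Ham_u[t]+\theta^Tg_u[t]=0$;
\item[$(iii)$] (complementarity) $l_ih_i(\bar x(1))=0$ and $\theta_j(t)g_j[t]=0$ for all $i,j$;
\item[$(iv)$] (local minimum condition) $\Ham(t,\bar x(t),u)\ge\Ham[t]$ whenever $|u-\bar u(t)|\le\rho$ and $g(t,\bar x(t),u)\le0$.
\end{enumerate}
A multiplier is \emph{normal} if $\lambda\neq0$. It can then be rescaled to satisfy $|\lambda|=1$, as in \cite{AK}.

\begin{definition}\label{def-var}
Let $\Delta=[a,b]\subset[0,1]$ with $a<b$. For all small $\e>0$, let $(x_\e,u_\e)$ satisfy $\dot x=\varphi(t,x,u)$ and \eqref{P4} on $\Delta$, with
\[
x_\e(a)=\bar x(a),\qquad\|u_\e-\bar u\|_\infty\le\rho,\qquad\|x_\e-\bar x\|_0+\|u_\e-\bar u\|_1\to0\quad(\e\to0),
\]
the norms being taken on $\Delta$. Put $C_\e=\int_\Delta(L(t,x_\e,u_\e)-L[t])\,dt$. A \emph{$\rho$-variation} $V$ on $\Delta$ is such a family together with vectors of one of the following two types. Its \emph{value} at a multiplier $\mu$ is denoted by $V(\mu)$.
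\begin{enumerate}
\item[$(V1)$] Vectors $\xi\in\R^n$ and $\eta\in\R^k$ such that
\[
x_\e(b)=\bar x(b)+\e\xi+o(\e),\qquad C_\e\le\e\eta+o(\e).
\]
Then $V(\mu)=\lambda^T\eta-p(b)^T\xi$.
\item[$(V2)$] In the case $b=1$, vectors $\eta\in\R^k$ and $\zeta\in\R^{I_*}$ such that
\[
C_\e+\ell(x_\e(1))-\ell(\bar x(1))\le\e\eta+o(\e),\qquad h_i(x_\e(1))\le\e\zeta_i+o(\e)\quad(i\in I_*).
\]
Then $V(\mu)=\lambda^T\eta+\sum_{i\in I_*}l_i\zeta_i$.
\end{enumerate}
\end{definition}

No relation is imposed between $\e$ and the size of $u_\e-\bar u$. Consider, for instance, a one-sided curve of processes on $\Delta$, with parameter $s\ge0$, along which the state at $b$ and the costs have expansions beginning with $s^N$. The substitution $\e=s^N$ gives a variation, and $V(\mu)\ge0$ is a condition of order $N$.

\begin{theorem}\label{main}
Let $\bar z$ be a locally weak Pareto solution of {\rm(P)} satisfying $(H1)$ and $(H3)$. Then there is $\rho>0$ such that $\Lambda_\rho$ is a nonempty compact convex set of dimension $d\le k+q_*-1$, and the following assertions hold.
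\begin{enumerate}
\item[$(a)$] For any $\rho$-variations $V_1,\dots,V_N$ on pairwise disjoint intervals, some $\mu\in\Lambda_\rho$ satisfies $V_i(\mu)\ge0$ for all $i$.
\item[$(b)$] There are one multiplier $\mu\in\Lambda_\rho$ and a set $T\subset[0,1]$ of at most $d$ nodes such that
\[
V(\mu)\ge0\quad\text{for every $\rho$-variation $V$ on an interval disjoint from $T$.}
\]
\item[$(c)$] Under $(H4)$ or $(H5)$, every multiplier is normal. Under $(H5)$, $d\le k-1$.
\end{enumerate}
\end{theorem}

The proof of $(a)$ adapts the classical addition of variations at different times \cite{Kre} and uses sliding controls, as in \cite{BDP}. Addition of well-separated signals also underlies the lossless S-procedure of \cite{MT}. The main assertion is $(b)$.

\begin{proof}
\emph{Step 1. Straightening the mixed constraints.}
A subscript $A$ selects the components in $A(t)$. Put
\[
D=g_{A,u}[t],\qquad D^+=D^T(DD^T)^{-1},\qquad B(t)=D^+g_{A,x}[t].
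\]
These matrices are measurable and, by $(H3)$, bounded. Terms containing $D^+$ are zero when $A(t)$ is empty. Define
\[
\Gamma(t,x,u)=(I-D^+D)(u-\bar u(t))+D^+\big(g_A(t,x,u)-g_A[t]\big).
\]
Then $\Gamma[t]=0$, $\Gamma_u[t]=I$, $\Gamma_x[t]=B(t)$ and
\begin{equation}\label{straight}
g_A(t,x,u)=g_A[t]+D\,\Gamma(t,x,u).
\end{equation}

Choose $0<\rho_1<\min(\rho_0,\e_0/2)$ so that, on the closed tube of radius $\rho_1$, we have $|\Gamma_u-I|\le1/2$ and $g_j<0$ for $j\notin A(t)$. If $0<\delta\le\rho_1$ is small and $|y|,|v|\le\delta$, the map $u\mapsto u-\Gamma(t,\bar x(t)+y,u)+v$ is a contraction of the ball $|u-\bar u(t)|\le\rho_1$ into itself. Its fixed point $U(t,y,v)$ is the unique solution in this ball of
\[
\Gamma(t,\bar x(t)+y,U)=v.
\]
It is measurable in $t$, being the limit of the iterates. By the implicit function theorem it has the regularity stated in $(H1)$, and that in $(H2)$ when $(H2)$ holds. At $(y,v)=(0,0)$ we have $U=\bar u(t)$, $U_v=I$ and $U_y=-B(t)$. Fix $0<\rho\le\delta$ so that $|\Gamma|\le\delta$ on the closed tube of radius $\rho$.

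Let $P(t)=\{v:|v|\le\delta,\ g_A[t]+Dv\le0\}$, and let $\mathcal P$ be the set of measurable selections of $P$. Note that $0\in\mathcal P$. For $Y=(y,y^0)\in\R^n\times\R^k$ put
\begin{align*}
F(t,Y,v)&=(\varphi,L)\big(t,\bar x(t)+y,U(t,y,v)\big)-(\varphi,L)[t],\\
E(Y)&=\Big(\ell(\bar x(1)+y)-\ell(\bar x(1))+y^0,\ \big(h_i(\bar x(1)+y)\big)_{i\in I_*}\Big).
\end{align*}
The map $F$ does not depend on $y^0$, and $F(t,0,0)=0$, $E(0)=0$. Let $Y[v]=(y[v],y^0[v])$ solve $\dot Y=F(t,Y,v)$, $Y(0)=0$. By Gronwall's inequality it exists on $[0,1]$ when $\|v\|_1$ is small, and $\|Y[v]\|_0=O(\|v\|_1)$.

If $v\in\mathcal P$ and $\|y[v]\|_0<\delta$, then by \eqref{straight} the pair $(\bar x+y[v],U(\cdot,y[v],v))$ satisfies \eqref{P2} and \eqref{P4}. It also lies within $\e_0$ of $\bar z$. Local optimality therefore implies that no trajectory $Y=Y[v]$ with $v\in\mathcal P$ satisfies
\begin{equation}\label{forbid}
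\|y\|_0<\delta,\qquad E(Y(1))<0,\qquad h_i(\bar x(1)+y(1))<0\quad(i\notin I_*).
\end{equation}

\emph{Step 2. The multiplier set.}
Conditions $(i)$--$(iii)$ imply
\begin{equation}\label{param}
\theta_j=0\ \ (j\notin A(t)),\qquad\theta_A^T=-\Ham_u[t]D^+,\qquad\dot p^T=\Ham_x[t]-\Ham_u[t]B(t).
\end{equation}
Given any $\sigma=(\lambda,(l_i)_{i\in I_*})\in\R^{k+q_*}$, put $l_i=0$ for $i\notin I_*$ and define $(p,\theta)$ by \eqref{param} and the terminal condition in $(i)$. The result satisfies $(i)$ and depends linearly on $\sigma$. The remaining conditions defining $\Lambda_\rho$ are closed and convex in $\sigma$. Thus $\Lambda_\rho$ is identified with a compact convex subset of the unit simplex of $\R^{k+q_*}$, and $d\le k+q_*-1$.

The function $\pi=(-p,\lambda)$ satisfies
\begin{equation}\label{adj}
\dot\pi^T=-\pi^TF_Y(t,0,0),\qquad\pi(1)^T=\sigma^TE'(0).
\end{equation}
For $\omega\in\mathcal P$, let $Z_\omega$ solve $\dot Z=F_Y(t,0,0)Z+F(t,0,\omega)$, $Z(0)=0$, and put $c(\omega)=E'(0)Z_\omega(1)$. By \eqref{adj},
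\begin{equation}\label{needle}
\sigma^Tc(\omega)=\int_0^1\big(\Ham(t,\bar x(t),U(t,0,\omega(t)))-\Ham[t]\big)\,dt.
\end{equation}

\emph{Step 3. Variations in the new coordinates.}
Let $V$ be a $\rho$-variation on $\Delta=[a,b]$. Put $v_\e=\Gamma(\cdot,x_\e,u_\e)$ on $\Delta$ and $v_\e=0$ elsewhere. For small $\e$ we have $v_\e\in\mathcal P$ and $Y[v_\e]=(x_\e-\bar x,\,y^0[v_\e])$ on $\Delta$, with $y^0[v_\e](b)=C_\e$. Moreover $\|v_\e\|_1\to0$. There is $w\in\R^{k+q_*}$ such that
\begin{equation}\label{reduced}
y[v_\e]=O(\e)\text{ uniformly outside }\Delta,\qquad E(Y[v_\e](1))\le\e w+o(\e),\qquad V(\mu)=\sigma^Tw,
\end{equation}
the last equality holding for every multiplier. In case $(V2)$ take $w=(\eta,\zeta)$. In case $(V1)$, solve $\dot Z=F_Y(t,0,0)Z$ on $[b,1]$ with $Z(b)=(\xi,\eta)$ and take $w=E'(0)Z(1)$. The estimates then follow by linearization on $[b,1]$, since $F$ is independent of $y^0$ and $E$ is nondecreasing in $y^0$. The equality follows from \eqref{adj}.

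\emph{Step 4. Addition of variations on disjoint intervals.}
Let $V_1,\dots,V_N$, $N\ge0$, have pairwise disjoint intervals $\Delta_i$, and let $v^i_\e$, $w_i$ be given by Step 3. We claim that no vector
\[
W=\sum_i\alpha_iw_i+\sum_j\beta_jc(\omega_j),\qquad\alpha_i,\beta_j\ge0,\quad\omega_j\in\mathcal P,
\]
with finite sums, has all its components negative.

Omit the indices with $\alpha_i=0$ and replace $v^i_\e$ by $v^i_{\alpha_i\e}$. We may then assume that all $\alpha_i=1$. Put
\[
v_\e=\sum_iv^i_\e\in\mathcal P,\qquad Y^i=Y[v^i_\e],\qquad Z=\sum_j\beta_jZ_{\omega_j},\qquad\widetilde Y=\sum_iY^i+\e Z,
\]
and consider the relaxed equation
\begin{equation}\label{relax}
\dot Y=F(t,Y,v_\e)+\e\sum_j\beta_j\big(F(t,Y,\omega_j)-F(t,Y,v_\e)\big),\qquad Y(0)=0.
\end{equation}

We estimate the defect of $\widetilde Y$ in this equation. Let $Y^*(t)=Y^i(t)$ for $t\in\Delta_i$, and $Y^*(t)=0$ outside the intervals. Put $X=\widetilde Y-Y^*$. By \eqref{reduced}, the $y$-component of $X$ is $O(\e)$ uniformly. Also $Y^*\to0$ uniformly. Hence, uniformly in $t$,
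\[
\dot{\widetilde Y}=F(t,Y^*,v_\e)+F_Y(t,0,0)X+\e\sum_j\beta_jF(t,0,\omega_j)+o(\e).
\]
The right-hand side of \eqref{relax} at $\widetilde Y$ equals
\[
F(t,Y^*,v_\e)+F_Y(t,0,v_\e)X+\e\sum_j\beta_j\big(F(t,0,\omega_j)-F(t,0,v_\e)\big)+o(\e).
\]
The difference is bounded by
\[
O(\e)\big(|F_Y(t,0,v_\e)-F_Y(t,0,0)|+|F(t,0,v_\e)|\big)+o(\e).
\]
Its $L^1$ norm is $o(\e)$, because $v_\e$ is bounded and tends to zero in measure. By Gronwall's inequality, \eqref{relax} has a solution $Y_\e$ on $[0,1]$ with $\|Y_\e-\widetilde Y\|_0=o(\e)$.

At most one $\Delta_i$ contains $1$. So all the vectors $y^i(1)$ tend to zero, and all but at most one are $O(\e)$. Since $E$ is the sum of a $C^1$ function of $y$ and a linear function of $y^0$,
\[
E(Y_\e(1))=\sum_iE(Y^i(1))+\e E'(0)Z(1)+o(\e)\le\e W+o(\e).
\]

Suppose that $W<0$. Fix $\e$ so small that $Y_\e$ satisfies \eqref{forbid} and $\e\sum\beta_j<1$. Divide $[0,1]$ into $\nu$ equal intervals, and divide each of them in the proportions $1-\e\sum\beta_j,\ \e\beta_1,\ \e\beta_2,\dots$. Let $\hat v_\nu\in\mathcal P$ equal $v_\e,\omega_1,\omega_2,\dots$ on the respective parts. The characteristic functions of these parts converge weakly$^*$ to the proportions. Therefore
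\[
\int_0^tF(s,Y_\e(s),\hat v_\nu(s))\,ds\longrightarrow Y_\e(t)\qquad(\nu\to\infty).
\]
The convergence is uniform, because these functions of $t$ have a common Lipschitz constant. Gronwall's inequality gives $Y[\hat v_\nu]\to Y_\e$ uniformly. Thus $Y[\hat v_\nu]$ satisfies \eqref{forbid} for large $\nu$, which is impossible. This proves the claim.

\emph{Step 5. Proof of $(a)$.}
The vectors $W$ form a convex cone that misses the open negative orthant. Separation gives $\sigma$ in the unit simplex with $\sigma^Tw_i\ge0$ for all $i$ and $\sigma^Tc(\omega)\ge0$ for all $\omega\in\mathcal P$. Define $(p,\theta)$ as in Step 2.

The measurable compact-valued map $P$ has a sequence of measurable selections whose values are dense in $P(t)$ for a.e.\ $t$. Apply \eqref{needle} to these selections multiplied by characteristic functions of measurable sets. It follows that, for a.e.\ $t$, the point $v=0$ minimizes $\Ham(t,\bar x(t),U(t,0,v))$ over $P(t)$.

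Every $u$ allowed in $(iv)$ has the form $U(t,0,v)$ with $v=\Gamma(t,\bar x(t),u)\in P(t)$. This gives $(iv)$. Near $0$, the set $P(t)$ is defined by linear inequalities. The finite-dimensional KKT theorem therefore gives $\vartheta\ge0$ with $\Ham_u[t]+\vartheta^TD=0$ and $\vartheta^Tg_A[t]=0$. Multiplication by $D^+$ shows that $\vartheta=\theta_A(t)$. Hence $\mu\in\Lambda_\rho$ and $V_i(\mu)=\sigma^Tw_i\ge0$. The case $N=0$ shows that $\Lambda_\rho\ne\emptyset$.

\emph{Step 6. Proof of $(b)$.}
Identify the affine hull of $M=\Lambda_\rho$ with $\R^d$. To each $\rho$-variation $V$ on $\Delta$ associate the pair $(\Delta,\{\mu\in M:V(\mu)\ge0\})$. Assumption $(A1)$ holds because $V(\mu)$ is linear in $\mu$, and $(A2)$ is assertion $(a)$. Theorem \ref{helly} gives $(b)$.

\emph{Step 7. Proof of $(c)$.}
For any solution $z$ of \eqref{lin} and any element of the linear span of $\Lambda_\rho$, integration of $\frac d{dt}(p^Tx)$ gives
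\begin{equation}\label{ident}
\lambda^TJ'(\bar z)z+l^Th'(\bar x(1))x(1)+\int_0^1\theta^Tg'[t]z\,dt=0.
\end{equation}
Either $(H4)$ or $(H5)$ provides a solution $z$ with $h_i'(\bar x(1))x(1)<0$ for $i\in I_*$ and $g_j'[t]z\le0$ on $\{g_j[t]=0\}$. A multiplier with $\lambda=0$ would have $l\ne0$ and would make the left-hand side of \eqref{ident} negative. So every multiplier is normal.

Under $(H5)$, identity \eqref{ident} shows that every element of the span with $\lambda=0$ has $l=0$, and hence is zero. The span thus has dimension at most $k$. Since $\Lambda_\rho$ lies in a hyperplane that misses the origin, $d\le k-1$.
\end{proof}

We turn to second-order conditions. The \emph{critical cone} $\Cc_2$ consists of the pairs $z=(x,u)\in C\times L^2$ such that
\begin{enumerate}
\item[$(b_1)$] $J'(\bar z)z=\ell'(\bar x(1))x(1)+\int_0^1L'[t]z\,dt\le0$;
\item[$(b_2)$] $z$ solves \eqref{lin};
\item[$(b_3)$] $h_i'(\bar x(1))x(1)\le0$ for $i\in I_*$;
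\item[$(b_4)$] $g_j'[t]z\le0$ a.e.\ on $\{g_j[t]=0\}$ for all $j$.
\end{enumerate}
It contains the convex cone $\Cc_\infty$ used in \cite{AK}. The latter is the closure in $C\times L^\infty$ of the set of $z$ that satisfy $(b_1)$--$(b_3)$ and $g[t]+sg'[t]z\le0$ a.e.\ for some $s>0$.

A finite set $T$ divides $[0,1]$ into closed intervals. The \emph{pieces} of $z$ are its restrictions to these intervals, extended by zero. Put
\[
\Cc_2^T=\{z\in\Cc_2:\ x=0\text{ on $T$, and every piece of $z$ satisfies }(b_1)\}.
\]
Every piece of such a direction belongs to $\Cc_2$. We have $\Cc_2^\emptyset=\Cc_2$. When $L=0$, the only added restriction is $x=0$ on $T$.

Finally, put $\mathcal K=\Ham+\theta^Tg$ and $e=\lambda^T\ell+l^Th$, and define
\[
Q_\mu(z)=e''(\bar x(1))(x(1),x(1))+\int_0^1\nabla^2_{(x,u)}\mathcal K[t](z(t),z(t))\,dt.
\]
This is the second variation in \cite[Theorem 3.1(iv)]{AK}.

\begin{theorem}\label{second}
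Let $\bar z$ be a locally weak Pareto solution of {\rm(P)} satisfying $(H2)$ and $(H3)$, and let $\rho$ be as in Theorem \ref{main}.
\begin{enumerate}
\item[$(a)$] For each $z\in\Cc_2$ there is $\mu_z\in\Lambda_\rho$ with $Q_{\mu_z}(z)\ge0$.
\item[$(b)$] The single multiplier $\mu$ and the set $T$ of Theorem \ref{main}$(b)$ satisfy
\[
Q_\mu(z)\ge0\qquad\text{for all }z\in\Cc_2^T.
\]
\end{enumerate}
These multipliers are normal under $(H4)$ or $(H5)$. We have $|T|\le k+q_*-1$, and $|T|\le k-1$ under $(H5)$.
\end{theorem}

Assertion $(a)$, together with normality, contains \cite[Theorem 3.1]{AK}. It is of the type known from \cite{BDP,MO,Osm}, and the new assertion is $(b)$. The proof uses a density lemma of polyhedricity type; compare \cite{Wac}.

\begin{lemma}\label{dense}
Assume $(H1)$ and $(H3)$. Let $z\in\Cc_2$ and $v=u+Bx$. Let $S_\nu$ be increasing measurable sets whose union contains $\{v\neq0\}$ up to a null set. Then, for large $\nu$, there are $z_\nu\in\Cc_2$ such that $z_\nu\to z$ in $C\times L^2$, $x_\nu(1)=x(1)$, and $u_\nu+Bx_\nu=\chi_\nu v$, where $\chi_\nu\in L^\infty$ is nonnegative and vanishes outside $S_\nu$.
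\end{lemma}

\begin{proof}
For a scalar function $\chi\in L^\infty$, let $z^\chi$ be the solution of \eqref{lin} with $u^\chi=\chi v-Bx^\chi$. Define the linear map $\Phi\chi=(J'(\bar z)z^\chi,x^\chi(1))\in\R^{k+n}$.

The subspaces $\Phi(L^\infty(S_\nu))$ increase, so they equal a fixed subspace $G$ for $\nu\ge\nu_0$. Since $1_{S_\nu}v\to v$ in $L^2$, we have $\Phi1=\lim\Phi1_{S_\nu}\in G$. Choose a linear right inverse $R:G\to L^\infty(S_{\nu_0})$ of $\Phi$ and put
\[
\chi_\nu=1_{S_\nu}+R(\Phi1-\Phi1_{S_\nu}),\qquad z_\nu=z^{\chi_\nu}.
\]
The correction tends to zero in $L^\infty$ and is supported in $S_{\nu_0}$. Hence $\chi_\nu\ge0$ for large $\nu$, and $z_\nu\to z$. The equality $\Phi\chi_\nu=\Phi1$ gives $(b_1)$, $(b_3)$ and $x_\nu(1)=x(1)$. For $j\in A(t)$ we have $g_j'[t]z_\nu=\chi_\nu g_{ju}[t]v=\chi_\nu g_j'[t]z$, which gives $(b_4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
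\emph{Step 1. Bounded radial directions give variations.}
Let $z\in\Cc_2$ vanish outside $\Delta=[a,b]$, $a<b$. Suppose that $v=u+Bx$ is bounded and that $sv\in\mathcal P$ for small $s>0$. We construct a $\rho$-variation on $\Delta$ whose value at every multiplier $\mu$ is $\frac12Q_\mu(z)$.

Write $Y[sv]=(y_s,y_s^0)$ and $z_s=(\bar x+y_s,U(\cdot,y_s,sv))$. By $(H2)$ and Gronwall's inequality, there is a continuous function $Y_2$ such that, uniformly in $t$,
\[
z_s=\bar z+sz+O(s^2),\qquad Y[sv](t)=s\Big(x(t),\int_0^tL'[\tau]z\,d\tau\Big)+s^2Y_2(t)+o(s^2).
\]
Put $\e=s^2$. If $b<1$, then $x(b)=x(1)=0$ and $\int_\Delta L'[t]z\,dt\le0$. Thus $(V1)$ holds with $(\xi,\eta)=Y_2(b)$. If $b=1$, the coefficient of $s$ in $E(Y[sv](1))$ is nonpositive by $(b_1)$ and $(b_3)$. Thus $(V2)$ holds with $(\eta,\zeta)$ equal to the coefficient of $s^2$.

By \eqref{straight}, $\theta^T(g(t,z_s)-g[t])=s\,\theta^Tg_u[t]v$. Using $(i)$ and then $\mathcal K_u[t]=0$, we obtain
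\begin{align*}
\lambda^Ty_s^0(b)-p(b)^Ty_s(b)
&=\int_a^b\big(\mathcal K(t,z_s)-\mathcal K[t]-\mathcal K_x[t]y_s\big)dt-s\int_a^b\theta^Tg_u[t]v\,dt\\
&=-s\int_a^b\theta^Tg_u[t]v\,dt+\frac{s^2}2\int_a^b\nabla^2\mathcal K[t](z,z)\,dt+o(s^2).
\end{align*}
For $b<1$, comparison of the coefficients of $s^2$ gives $V(\mu)=\frac12Q_\mu(z)$. For $b=1$, the quantity $\sigma^TE(Y[sv](1))$ is the left-hand side above plus
\[
e(\bar x(1)+y_s(1))-e(\bar x(1))-e'(\bar x(1))y_s(1)=\tfrac{s^2}2e''(\bar x(1))(x(1),x(1))+o(s^2),
\]
and the same conclusion follows.

\emph{Step 2. Proof of $(a)$.}
Given $z\in\Cc_2$, apply Lemma \ref{dense} with
\[
S_\nu=\{t:\ |v(t)|\le\nu,\ \ g_j[t]\notin(-1/\nu,0)\text{ for all }j\}.
\]
On $S_\nu$, each constraint is either active or has slack at least $1/\nu$. Hence $z_\nu$ satisfies the assumptions of Step 1 with $\Delta=[0,1]$. Theorem \ref{main}$(a)$ gives $\mu_\nu\in\Lambda_\rho$ with $Q_{\mu_\nu}(z_\nu)\ge0$. Since $\Lambda_\rho$ is compact and $Q$ is jointly continuous, a cluster point of $(\mu_\nu)$ proves $(a)$.

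\emph{Step 3. Proof of $(b)$.}
The value of $Q_\mu$ on a direction in $\Cc_2^T$ is the sum of its values on the pieces. So let $z$ be one piece, on $[a,b]$. Apply Lemma \ref{dense} with the sets $S_\nu\cap[a+1/\nu,b-1/\nu]$. Then $z_\nu$ vanishes before $a+1/\nu$.

If $b\in T$, then $x_\nu(1)=x(1)=0$. On $[b-1/\nu,1]$ we have $u_\nu=-Bx_\nu$, so $x_\nu$ solves a homogeneous linear equation there and is zero. Thus $z_\nu$ vanishes outside $[a+1/\nu,b-1/\nu]$. If $b\notin T$, then $b=1$, and $z_\nu$ vanishes outside $[a+1/\nu,1]$.

In both cases the interval misses $T$. Step 1 and Theorem \ref{main}$(b)$ give $Q_\mu(z_\nu)\ge0$, and we let $\nu\to\infty$. The remaining assertions are contained in Theorem \ref{main}.
\end{proof}

We now drop $(H3)$, so that $g$ may include pure state constraints. Under $(H2)$, consider the Lagrangian
\[
\mathcal L(z)=\lambda^TJ(z)+\Big\langle v^*,x-x_0-\int_0^{(\cdot)}\varphi(s,x,u)\,ds\Big\rangle+l^Th(x(1))+\langle w^*,g(\cdot,x,u)\rangle.
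\]
Let $\Sigma$ be the unit simplex of $\R^k$. Let $\mathcal M$ be the convex set of $(\lambda,l,v^*,w^*)\in\Sigma\times\R^q_+\times C^*\times(L^\infty)^*$ such that
\[
D\mathcal L(\bar z)=0,\qquad l^Th(\bar x(1))=0,\qquad w^*\ge0,\qquad\langle w^*,g[\cdot]\rangle=0.
\]
We use the following known fact. At a locally weak Pareto solution satisfying $(H2)$ and $(H4)$, the set $\mathcal M$ is nonempty and weakly$^*$ compact, and
\begin{equation}\label{known}
\max_{\mathcal M}D^2\mathcal L(\bar z)(z,z)\ge0\qquad\text{for all }z\in\Cc_\infty.
\end{equation}
Up to normalization, this is \cite[Theorem 2.1(b) and Lemma 3.2]{AK}, where no rank condition is used. It also follows from \cite[Theorems 3.9 and 3.45]{BS}, applied to the minimization of $\tau$ subject to $J_i(z)-J_i(\bar z)\le\tau$ and \eqref{P2}--\eqref{P4}.

\begin{theorem}\label{norank}
Let $\bar z$ be a locally weak Pareto solution of {\rm(P)}.
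\begin{enumerate}
\item[$(a)$] Without any of $(H1)$--$(H5)$, there are $\lambda\in\Sigma$ and a set $T$ of at most $k-1$ nodes with the following property. Let feasible pairs $z_\e$, defined for all small $\e>0$, tend to $\bar z$ in $C\times L^\infty$ and equal $\bar z$ outside a fixed compact interval disjoint from $T$. If $J(z_\e)-J(\bar z)\le\e\eta+o(\e)$, then $\lambda^T\eta\ge0$.
\item[$(b)$] Under $(H2)$ and $(H4)$, there are $\lambda\in\Sigma$ and a set $T$ of at most $k-1$ nodes with the following property. For each $z\in\Cc_\infty$ that vanishes outside a compact interval disjoint from $T$, some element of $\mathcal M$ with first component $\lambda$ satisfies $D^2\mathcal L(\bar z)(z,z)\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we apply Theorem \ref{helly} with $M=\Sigma$ and $d=k-1$.

$(a)$. Consider all such families, on arbitrary compact intervals $\Delta$. Associate with each the set $K=\{\lambda\in\Sigma:\lambda^T\eta\ge0\}$. Take finitely many families with disjoint intervals, and numbers $\alpha_i\ge0$. The pair
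\[
\bar z+\sum_{\alpha_i>0}(z^i_{\alpha_i\e}-\bar z)
\]
is feasible and tends to $\bar z$. Its cost increment is the sum of the individual increments, since at most one interval contains $1$. Hence $\sum\alpha_i\eta_i$ cannot have all components negative. Separation gives a common point of the sets $K$, which is $(A2)$.

$(b)$. For $z\in\Cc_\infty$ vanishing outside $\Delta$, let $K$ be the projection onto $\Sigma$ of the set of elements of $\mathcal M$ with $D^2\mathcal L(\bar z)(z,z)\ge0$. This set is compact and convex. If $z_1,\dots,z_N$ have disjoint intervals, then $D^2\mathcal L(\bar z)(z_i,z_j)=0$ for $i\neq j$. Applying \eqref{known} to $\sum\sqrt{\alpha_i}\,z_i$ gives
\[
\max_{\mathcal M}\sum_i\alpha_iD^2\mathcal L(\bar z)(z_i,z_i)\ge0\qquad\text{for all }\alpha\in\R^N_+.
\]
The vectors $(D^2\mathcal L(\bar z)(z_i,z_i))_i$ form a compact convex subset of $\R^N$ as the multiplier runs over $\mathcal M$. By the last inequality, this set cannot be strictly separated from $\R^N_+$. It therefore meets $\R^N_+$, which gives $(A2)$.
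\end{proof}

\begin{example}[The node counts are optimal]\label{sharp}
Let $k\ge1$, $q\ge0$ and $N=k+q\ge2$. Choose pairwise disjoint closed intervals $\Delta_1,\dots,\Delta_{N-1}\subset(0,1)$ of length $3\tau$. Divide $\Delta_a$ into consecutive thirds $\Delta_a^1,\Delta_a^2,\Delta_a^3$. Take controls $u,w\in\R^N$ and states $x^1,\dots,x^{N-1}\in\R^N$ with
\[
\dot x^a=1_{\Delta_a^1}u+1_{\Delta_a^3}w,\qquad x^a(0)=0,\qquad u\ge0.
\]
Put $\kappa=\tau^2/(4N)$, $b_i(\xi)=\xi_i\big(\sum_{j\ne i}\xi_j-\xi_i\big)$ and
\[
f_i=\kappa\int_0^1(|u|^2+|w|^2)\,dt+\sum_a\int_{\Delta_a^2}b_i(x^a)\,dt,\qquad1\le i\le N.
\]

On $\Delta_a^2$ the state $x^a$ equals $\xi^a=\int_{\Delta_a^1}u\,dt\ge0$. For each $a$, mark the index of one largest component of $\xi^a$. Some index $i$ remains unmarked, and for this index $b_i(\xi^a)\ge0$ for all $a$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{ex1}
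\max_if_i\ge\kappa\|u\|_2^2,\qquad\min_if_i\ge-\tau^2\|u\|_2^2=-4N\kappa\|u\|_2^2.
\end{equation}

Let $\sigma$ be any point of the unit simplex of $\R^N$, and choose $i$ with $\sigma_i\ge1/N$. Let $z^a$ be the process with $u=e_i$ on $\Delta_a^1$, $w=-e_i$ on $\Delta_a^3$, and zero controls otherwise, where $e_i$ is the $i$th unit vector. It vanishes outside $\Delta_a$, and
\begin{equation}\label{ex2}
\sigma^Tf(z^a)=2\kappa\tau-\sigma_i\tau^3<0.
\end{equation}

\emph{Case $q=0$.} Take $J=f$. By \eqref{ex1}, $\bar z=0$ is a weak Pareto solution. The system is controllable through $w$. After adding the inactive endpoint constraints $x^a_j(1)\le1$, all of AK-$(H1)$--$(H5)$ and $(H1)$--$(H5)$ hold. Every multiplier has $Q_\mu=2\lambda^Tf$. A set $T$ with fewer than $k-1$ points misses some $\Delta_a$. Then $z^a\in\Cc_2^T$ and $Q_\mu(z^a)<0$ by \eqref{ex2}. The same direction and the family $\sqrt\e\,z^a$ show that $k-1$ is optimal in Theorems \ref{main} and \ref{norank} as well.

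On the largest subspace of $\Cc_2$, where $u=0$, every $Q_\mu$ equals $2\kappa\|w\|_2^2$. So every multiplier has index zero there, and an index bound on this subspace does not bound the number of nodes.

\emph{Case $q\ge1$.} Add a scalar control $\varsigma\ge0$ and put $S=\int_0^1\varsigma\,dt$. Take $J_i=f_i+4NS$ for $i\le k$. Impose $f_{k+j}-S\le0$ for $j\le q$, written as endpoint constraints on $q$ additional integrator states. Consider a feasible process. If $\max_if_i$ is attained at an index $i\le k$, then $J_i\ge0$. Otherwise $S\ge\kappa\|u\|_2^2$, and all $J_i\ge0$ by \eqref{ex1}. Hence $0$ is a weak Pareto solution, with $q_*=q$.

Assumptions $(H1)$--$(H3)$ hold, and $(H4)$ holds with $\hat u=(1,\dots,1)$, $\hat w=0$, $\hat\varsigma=1$. Every multiplier has $Q_\mu=2\sigma^Tf$ with $\sigma=(\lambda,l)$. The directions $z^a$, extended by zero in the new variables, are critical. By \eqref{ex2}, at least $k+q_*-1$ nodes are needed.

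\emph{A fourth-order variant.} In the case $q=0$, remove the constraint $u\ge0$, put $\kappa=0$, and replace $b_i(\xi)$ by $b_i(\xi_1^2,\dots,\xi_k^2)$. Again $\max_iJ_i\ge0$, and now every $Q_\mu$ is zero. However, $\lambda^TJ(\e^{1/4}z^a)=-\e\lambda_i\tau^5<0$. Thus Theorem \ref{main} can need $k-1$ nodes even when no inequality constraint is present.
\end{example}

\begin{example}[Without $(H3)$ the whole multiplier cannot be fixed]
We use a pointwise version of the finite-dimensional counterexamples of the type in \cite{Ani}. Let $k=1$, $\dot x=0$, $u\in\R^3$ and $J=\int_0^1u_3\,dt$. With $\zeta=u_1+\mathrm{i}u_2$, impose
\[
g_j=\operatorname{Re}\big(\mathrm e^{2\pi\mathrm ij/3}\zeta^2\big)-\tfrac14|\zeta|^2-u_3\le0,\qquad j=1,2,3.
\]
Feasibility implies $u_3\ge\frac14|\zeta|^2$, so $\bar u=0$ is optimal. Assumption $(H4)$ holds with $\hat u=e_3$. Every multiplier satisfies $\sum_j\theta_j=1$. For any interval $\Delta$ of positive length, the controls $1_\Delta e_1$ and $1_\Delta e_2$ give critical directions with zero state, and their values of $Q_\mu$ sum to $-|\Delta|$. Hence no multiplier satisfies the conclusion of Theorem \ref{second}$(b)$ with a finite set $T$.
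\end{example}

\section{Application to Sustainable Energy Management in Smart Grids}

In the model of \cite[Section 4]{AK}, the states are stored energy, grid load and cumulative emissions. The controls are solar, wind and conventional inputs. The dynamics are
\[
\dot x_1=\eta_0(u_1+u_2+u_3-x_2),\qquad\dot x_2=f(t,x_2)+\sum_{i=1}^3b_i(t)u_i,\qquad\dot x_3=\alpha_3u_3,
\]
with $\eta_0>0$. The four objectives are
\[
\int_0^1\sum_{i=1}^3c_iu_i^2\,dt,\qquad-\int_0^1(u_1+u_2)\,dt,\qquad x_3(1),\qquad\int_0^1(x_2-x_2^{\rm target})^2\,dt.
\]
We keep the constraints of \cite{AK} and also require the renewable inputs to be nonnegative:
\[
x_1(1)\le x_1^{\max},\qquad0\le u_i\le u_i^{\max}\ \ (i=1,2),\qquad tu_1+tu_2+u_3\le c(t).
\]
Assume that $u_i^{\max}>0$, that $b_i,c\in L^\infty$, and that $f,f_{x_2},f_{x_2x_2}$ are continuous. Then $(H2)$ holds.

There are five mixed constraints and three controls, so AK-$(H3)$ fails. For small $\gamma$, however, the almost active gradients consist of at most one of $\pm e_1$, at most one of $\pm e_2$, and possibly $(t,t,1)$. They are rows of a bounded matrix with determinant $\pm1$, so $(H3)$ holds.

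\begin{theorem}
At every locally weak Pareto solution of this problem there are one normal multiplier and a set $T$ of at most four nodes such that the conclusion of Theorem \ref{main}$(b)$ holds and
\[
\int_0^1\Big(2\lambda_1\sum_{i=1}^3c_iu_i^2+\big(2\lambda_4-p_2f_{x_2x_2}[t]\big)x_2^2\Big)dt\ge0\qquad\text{for all }(x,u)\in\Cc_2^T.
\]
If $\bar x_1(1)<x_1^{\max}$, three nodes suffice.
\end{theorem}

\begin{proof}
Apply Theorems \ref{main} and \ref{second} with $k=4$ and $q_*\le1$. It remains to prove normality. If $\lambda=0$, then $l=1$, $p_1\equiv-1$, $p_3\equiv0$ and $p_2(1)=0$. By stationarity in $u_3$, the multiplier of the last mixed constraint equals $-\eta_0+b_3p_2$. This is negative near $t=1$, a contradiction.
\end{proof}

Thus one weighting of cost, renewable use, emissions and grid stability serves for all these tests between the nodes.

\end{document}
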